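\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newcommand{\G}{\Gamma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bt}{\bar\theta}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\bf Characterising the Position attachment centrality by balanced link
contributions between nodes of prescribed degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L\'opez {\it et al.} (2023) characterised the Position attachment centrality by
locality, normalisation, gain-loss and the balanced link contributions axiom of
Slikker (2005), which is imposed on every pair of nodes. We impose this last
axiom only when the degrees of the two nodes stand in a given symmetric relation
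$R$. For measures defined on all finite graphs over an infinite set of potential
nodes, we determine exactly for which $R$ the characterisation remains true. It
is enough, for instance, to compare nodes whose degrees differ by exactly one.
If the bounds in the normalisation axiom are also dropped, then $R$ suffices if
and only if it connects all the positive integers and contains pairs with both
entries arbitrarily large. We give the exact criterion with the bounds as well.
Comparing only nodes of equal degree is not enough, and we describe all the
measures that arise in that case. A corresponding result holds for the position
value of every zero-normalised game.
\end{abstract}

\section{Introduction}

There are many ways of measuring how central a member of a social network is.
An axiomatic characterisation helps to choose among them, since it lists the
judgements to which the user of a measure is committed. The weaker the axioms
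are, the stronger is the case for the measure.

Cooperative game theory supplies both measures and axioms. G\'omez {\it et al.}
(2003) based a family of centralities on the value of Myerson (1977), and
Skibski {\it et al.} (2019) singled out one of them, the attachment centrality,
by Locality, Normalisation, Gain-Loss and Fairness. L\'opez {\it et al.} (2023,
2024) studied the parallel family based on the position value (Meessen, 1988;
Borm {\it et al.}, 1992). Theorem~1 of L\'opez {\it et al.} (2023) states that,
when Fairness is replaced by the Balanced link contributions axiom of Slikker
(2005), the only possible measure is the Position attachment centrality.

Balanced link contributions is a demanding axiom. It equates the total effect
of the links of $j$ on $i$ with the total effect of the links of $i$ on $j$,
even if $i$ has one link and $j$ has a thousand. It is easier to accept when
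the two nodes have about the same number of links. This raises the question of
which pairs of degrees really have to be compared.

The idea of restricting an axiom of this kind to certain pairs is not new. For
games without a network, Yokote and Kongo (2017) and Yokote {\it et al.} (2018)
restrict the balanced contributions of Myerson (1980) to symmetric players and
to equal contributors, respectively. For the position value, the closest work is
Manuel {\it et al.} (2022), who require balanced link contributions only for
necessary players. They add a marginality axiom that compares different games,
which is not available for a measure whose only argument is the graph. More
recently, Huettner (2026) has used balanced contributions for linked players,
and Kucharczuk and Skibski (2026) have characterised a group version of the
attachment centrality. Both papers concern the removal of nodes. To our
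knowledge, restrictions of balanced link contributions by degree have not been
studied.

In this paper we settle the question for every symmetric relation $R$ between
degrees (Theorem~\ref{main}). The theorem of L\'opez {\it et al.} corresponds to
the case in which $R$ contains all pairs. Its conclusion persists if we only
compare nodes whose degrees differ by one, and it persists even for some
relations that select no pair of nodes in almost all graphs. It fails for equal
degrees, but is recovered if the leaves of stars are normalised along with their
hubs. We also characterise the other Position centralities, an extension
suggested by L\'opez {\it et al.}

The usual uniqueness proof is an induction on the number of edges, in which the
axioms give a nonsingular linear system for each graph. Here a graph may give no
balance equation at all. We therefore argue from larger graphs to smaller ones:
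we attach trees to the given graph, and show that the equations which hold after
attaching them force the missing ones. For this reason we assume throughout that
the supply of nodes is unlimited. Anonymity is not assumed.

Section~2 fixes the notation and recalls the known characterisations.
Section~3 introduces the restricted axiom and two obstructions to uniqueness.
Section~4 determines how far the restricted axiom is from the full one.
Section~5 contains the characterisations, and Section~6 concludes. Two technical
lemmas are proved in the Appendix.

\section{Preliminaries}

\subsection{Graphs}

Let $\NN=\{1,2,\dots\}$, and let $U$ be an infinite set of potential nodes. A
\emph{graph} $\G=(N,E)$ is undirected and simple, with $N\subset U$ finite and
$n=|N|\geq1$. We write $ij$ for the edge $\{i,j\}$, and $E+e$, $E-e$ for
$E\cup\{e\}$, $E\setminus\{e\}$. The set of edges at $i$ is $E_i$, and
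$d_i=d_i(E)=|E_i|$ is the \emph{degree} of $i$. A \emph{leaf} is a node of degree
one. A node is \emph{new} if it lies on none of the edges, and is none of the
nodes, under consideration. The \emph{double star} with degrees $a,b$ consists of
an edge $ij$ with $a-1$ new leaves attached to $i$ and $b-1$ new leaves attached
to $j$. A term with the factor $[ij\in E]$ is to be kept if $ij\in E$ and read as
$0$ otherwise.

A \emph{centrality measure} $\sigma$ assigns a vector $\sigma(\G)\in\RR^N$ to
every graph $\G=(N,E)$.

\subsection{Coalitional games and the position value}

All our games are zero-normalised: a \emph{game} is a real function $v$ on the
finite subsets of $U$ that vanishes on $\varnothing$ and on singletons. If
$v(S)=f(|S|)$ for all nonempty $S$, the game is \emph{symmetric} and we denote it
by $f$.

Let the edges of $\G$ arrive in a uniformly random order. If $e$ joins two
distinct components $A$ and $B$ of the graph on $N$ formed by the earlier edges,
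we say that $e$ is \emph{selected}, and its contribution is
$v(A\cup B)-v(A)-v(B)$. Otherwise its contribution is $0$. The expected
contribution $\phi^v_e$ is the Shapley (1953) value of $e$ in the link game, and
the \emph{position value} is
\[
\pi^v_i(\G)=\frac12\sum_{e\in E_i}\phi^v_e .
\]
It is linear in $v$. In a connected graph $\sum_{e\in E}\phi^v_e=v(N)$, so the
hub of a star receives $v(N)/2$.

\subsection{The Position attachment centrality}

The \emph{Position attachment centrality} $PA$ is the position value of the
attachment game $f(s)=2(s-1)$. If $p_e$ is the probability that $e$ is selected,
then
\begin{equation}\label{pe}
PA_i(\G)=\sum_{e\in E_i}p_e,\qquad\text{and}\qquad
p_e\geq \frac1{d_k}\ \text{ for each end } k \text{ of } e,
\end{equation}
because the first edge to arrive at a node is always selected. We consider the
following axioms.

\medskip\noindent{\bf Locality.} $\sigma_i(\G)=\sigma_i(\G')$, where $\G'$ is the
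component of $\G$ that contains $i$.

\medskip\noindent{\bf Weak normalisation.} Isolated nodes receive $0$, and the
hub of a star with $n$ nodes receives $n-1$.

\medskip\noindent{\bf Normalisation.} Weak normalisation holds, and
$0\leq\sigma_i(\G)\leq n-1$ for all $\G$ and $i\in N$.

\medskip\noindent{\bf Gain-Loss.} The sum $\sum_{i\in N}\sigma_i(\G)$ does not
change when an edge is added between two nodes of a connected graph $\G$.

\medskip\noindent{\bf Component efficiency for $v$.}
$\sum_{i\in C}\sigma_i(\G)=v(C)$ for every component $C$ of every graph $\G$.

\medskip\noindent{\bf Balanced link contributions (BLC).} For every graph and all
distinct $i,j\in N$,
\begin{equation}\label{blc}
\sum_{e\in E_j}\bigl(\sigma_i(N,E)-\sigma_i(N,E-e)\bigr)
=\sum_{e\in E_i}\bigl(\sigma_j(N,E)-\sigma_j(N,E-e)\bigr).
\end{equation}

Every $\pi^v$ satisfies Locality, since the contribution of an edge depends only
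on the order of the edges in its component. We use the following result of
Slikker (2005): \emph{for each game $v$, the measure $\pi^v$ is the only one that
satisfies Component efficiency for $v$ and BLC.} Uniqueness does hold with $v$
fixed. Indeed, if the difference $\delta$ of two such measures vanishes on all
graphs with fewer edges than $\G$, then $d_j\delta_i(\G)=d_i\delta_j(\G)$ for all
$i,j$, and $\delta(\G)$ sums to zero on each component, so $\delta(\G)=0$.

L\'opez {\it et al.} (2023, Theorem~1) prove that $PA$ is the only measure that
satisfies Locality, Normalisation, Gain-Loss and BLC.

\section{Balanced link contributions for prescribed degrees}

From now on, $R\subseteq\NN\times\NN$ is a symmetric relation. It may contain
pairs $(a,a)$.

\medskip\noindent{\bf $R$-Balanced link contributions ($R$-BLC).} Equation
\eqref{blc} holds whenever $(d_i(E),d_j(E))\in R$.

\medskip
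We say that $R$ is
\begin{itemize}
\item \emph{covering} if every $a\in\NN$ belongs to some pair in $R$;
\item \emph{connected} if the graph that it defines on $\NN$ is connected;
\item \emph{cofinal} if $\min\{a,b\}$ is unbounded over $(a,b)\in R$.
\end{itemize}
A function $\theta:\NN\to\RR$ is \emph{$R$-invariant} if $\theta(a)=\theta(b)$ for
all $(a,b)\in R$. Thus $R$ is connected if and only if all $R$-invariant
functions are constant, and a connected relation is covering. The partial sums
and the averages of $\theta$ are denoted by
\[
\Theta(d)=\sum_{t=1}^d\theta(t)\quad(d\geq0),\qquad
\bt(d)=\frac{\Theta(d)}d\quad(d\geq1).
\]

Under Locality, $\sigma_i(N,E)$ does not depend on $N$. We then write
$\sigma_i(E)$, for any $i\in U$ and any finite edge set $E$. For a real function
$X$ of finite edge sets, let
\[
D_iX(E)=\sum_{e\in E_i}\bigl(X(E)-X(E-e)\bigr).
\]
The operators $X\mapsto X(\cdot)-X(\cdot-e)$ commute, and $D_i$ is their sum over
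all potential edges $e$ at $i$, with finitely many nonzero terms at each $E$.
Hence $D_iD_j=D_jD_i$. The \emph{imbalance} of $\sigma$ between distinct nodes
$i$ and $j$ is
\[
B_{ij}=D_j\sigma_i-D_i\sigma_j=-B_{ji},
\]
so that \eqref{blc} reads $B_{ij}(E)=0$.

\begin{lemma}\label{basic}
Let $\sigma$ satisfy Locality. Then $B_{ij}(E)=0$ if $i$ and $j$ lie in different
components, and otherwise $B_{ij}(E)$ depends only on their component. Moreover,
for distinct $i,j,k$,
\begin{equation}\label{cyclic}
D_kB_{ij}+D_iB_{jk}+D_jB_{ki}=0 .
\end{equation}
\end{lemma}

\begin{proof}
The first statement follows directly from Locality. In \eqref{cyclic} the six
terms cancel in pairs, because the operators commute.
\end{proof}

Identity \eqref{cyclic} is a discrete form of the fact that a curl has zero
divergence. It is what will carry balance from one pair of nodes to another.
Before using it, we construct two kinds of measures that satisfy only the
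restricted axiom. The first makes a transfer along each edge, according to the
degrees of its ends:
\[
T^\theta_i(E)=\frac12\sum_{k:\,ik\in E}\bigl(\bt(d_i)-\bt(d_k)\bigr).
\]

\begin{lemma}\label{transfer}
For every $\theta:\NN\to\RR$, the measure $T^\theta$ satisfies Locality, sums to
zero on each component, and has imbalance
\begin{equation}\label{imbalance}
B_{ij}(E)=[ij\in E]\bigl(\theta(d_i)-\theta(d_j)\bigr).
\end{equation}
In particular, it satisfies $R$-BLC if $\theta$ is $R$-invariant, and it is zero
if and only if $\theta$ is constant.
\end{lemma}

\begin{proof}
The first two properties are clear. For the third we use a potential, in the
manner of Hart and Mas-Colell (1989). Let
$P(E)=\frac12\sum_{k}\sum_{t=1}^{d_k}\bt(t)$. Removing an edge $ik$ lowers $P$ by
$\frac12(\bt(d_i)+\bt(d_k))$, so $T_i^\theta=\Theta(d_i)-D_iP$. The terms $D_iP$
contribute nothing to the imbalance, and $D_j$ applied to $\Theta(d_i)$ gives
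$[ij\in E]\theta(d_i)$. This proves \eqref{imbalance}. If $\theta$ is constant,
then $T^\theta=0$. If it is not, then \eqref{imbalance} is nonzero on some double
star.
\end{proof}

The second kind uses the cores of Seidman (1983).

\begin{lemma}\label{core}
If $R$ is not cofinal, there is a measure $Y\neq0$ that satisfies Locality and
$R$-BLC, sums to zero on each component, and is such that $PA+Y$ satisfies
Normalisation.
\end{lemma}

\begin{proof}
Choose $d\geq1$ with $\min\{a,b\}\leq d$ for all $(a,b)\in R$. The \emph{core} of
$E$ is the largest subset of $E$ in which every node has degree $0$ or at least
$d+1$. Let $H$ be the complete graph on $d+3$ nodes with one edge removed. In each
component of the core that is isomorphic to $H$, let $Y$ give $1/2$ to the two
non-adjacent nodes and $-1/(d+1)$ to the other $d+1$ nodes. Let $Y$ be zero
elsewhere. Then $Y$ satisfies Locality and sums to zero on each component.

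Suppose that $d_k(E)\leq d$. Then $Y_k$ vanishes on all subsets of $E$, and the
removal of an edge at $k$ does not change the core. Hence
$D_iY_k(E)=D_kY_i(E)=0$ for all $i$, which gives $R$-BLC.

Finally, if $Y_i(E)\neq0$, then $i$ lies on a triangle. The last edge of this
triangle to arrive is not selected, and it is incident to $i$ with probability
$2/3$. By \eqref{pe}, $1\leq PA_i\leq n-1-2/3$. Since $|Y_i|\leq1/2$, and $Y$
vanishes on stars and isolated nodes, $PA+Y$ satisfies Normalisation.
\end{proof}

\section{Adding a leaf}

We now show that, when $R$ is covering and cofinal, \eqref{imbalance} is the only
imbalance compatible with Locality and $R$-BLC. The main step is a lemma about
trees that hang from a fixed edge. It is proved in the Appendix.

Fix an edge $e_0=ur$ and an infinite set $V\subset U$ with $r\in V$ and
$u\notin V$. Let $\F$ be the family of finite cycle-free edge sets on
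$V\cup\{u\}$ that have no edge at $u$ except possibly $e_0$.

\begin{lemma}\label{tree}
Let $R$ be covering, and let the functions $\beta_k:\F\to\RR$, $k\in V$, satisfy:
\begin{enumerate}
\item[\rm(F1)] $\beta_k(F)=0$ if $k$ is not connected to $u$ in $F$, and
$\beta_k(F)$ does not change when edges outside the component of $u$ are removed;
\item[\rm(F2)] $D_m\beta_k(F)=D_k\beta_m(F)$ whenever $k,m\in V$ are distinct and
$(d_k(F),d_m(F))\in R$;
\item[\rm(F3)] there is $b\in\NN$ such that $\beta_k(F)=0$ whenever $d_k(F)=b$.
\end{enumerate}
Then $\beta_r(\{e_0\})=0$.
\end{lemma}

We apply it with the imbalances themselves in the role of $\beta$.

\begin{lemma}\label{leaf}
Let $R$ be covering, and let $\sigma$ satisfy Locality and $R$-BLC. Let $r$ be a
leaf of $E$ and $i\neq r$.
\begin{enumerate}[(i)]
\item If $ir\notin E$, then $B_{ir}(E)=0$.
\item If $ir\in E$, then $B_{ir}(E)=\lambda_{ir}(d_i(E))$, for a function
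$\lambda_{ir}:\NN\to\RR$ that does not depend on $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{basic} we may assume that $d_i(E)\geq1$. Choose $b$ with
$(d_i(E),b)\in R$. Let $e_0=ur$ be the edge at $r$, and let $G=E-e_0$. We shall
use \eqref{cyclic} in the form
\begin{equation}\label{cyclic2}
D_mB_{ik}-D_kB_{im}=-D_iB_{km}.
\end{equation}

(i) Here $u\neq i$. Let $V$ consist of the nodes other than $u$ that lie on no
edge of $G$, so that $r\in V$ and $i\notin V$. Put $\beta_k(F)=B_{ik}(G\cup F)$.
Condition (F1) follows from Lemma~\ref{basic}, and (F3) follows from $R$-BLC,
because $d_i(G\cup F)=d_i(E)$. Suppose that $(d_k(F),d_m(F))\in R$. The removal of
an edge at $i$ does not change these two degrees, so $D_iB_{km}(G\cup F)=0$, and
\eqref{cyclic2} gives (F2). By Lemma~\ref{tree},
$B_{ir}(E)=\beta_r(\{e_0\})=0$.

(ii) Here $u=i$. Let $E'$ be another edge set in which $r$ is a leaf attached to
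$i$, with $d_i(E')=d_i(E)$, and let $G'=E'-e_0$. Let $V$ consist of the nodes
other than $i$ that lie on no edge of $G\cup G'$, and put
\[
\beta_k(F)=B_{ik}(G\cup F)-B_{ik}(G'\cup F).
\]
Again (F1) follows from Lemma~\ref{basic}. Condition (F3) follows from $R$-BLC if
$e_0\in F$, and from (F1) otherwise. Suppose that $(d_k(F),d_m(F))\in R$. The only
edge at $i$ whose removal can change these degrees is $e_0$. Hence
\[
D_iB_{km}(G\cup F)=-[e_0\in F]\,B_{km}\bigl(G\cup(F-e_0)\bigr)
=-[e_0\in F]\,B_{km}(F-e_0),
\]
where the last equality is Lemma~\ref{basic}. The same holds for $G'$.
Subtracting the two instances of \eqref{cyclic2} gives (F2), and
Lemma~\ref{tree} yields $B_{ir}(E)=B_{ir}(E')$.
\end{proof}

\begin{proposition}\label{key}
Let $R$ be covering and cofinal, and let $\sigma$ satisfy Locality and $R$-BLC.
Then there is an $R$-invariant function $\theta$ such that the imbalance of
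$\sigma$ is given by \eqref{imbalance}. Equivalently, $\sigma-T^\theta$ satisfies
BLC.
\end{proposition}

\begin{proof}
Fix $E$ and $i\neq j$. Attach a new leaf $k$ to $j$, and evaluate \eqref{cyclic}
at $E+jk$. The first term is $B_{ij}(E+jk)-B_{ij}(E)$. The second term is given by
Lemma~\ref{leaf}(ii), since $ij$ is the only possible edge at $i$ whose removal
changes the degree of $j$. The third term vanishes by Lemmas~\ref{basic}
and~\ref{leaf}(i). Therefore, with $d_j=d_j(E)$,
\begin{equation}\label{addleaf}
B_{ij}(E+jk)-B_{ij}(E)
=-[ij\in E]\bigl(\lambda_{jk}(d_j+1)-\lambda_{jk}(d_j)\bigr).
\end{equation}
If $E$ is a star with hub $j$ and $d$ leaves, one of which is $i$, this reads
\[
\lambda_{ji}(d+1)-\lambda_{ji}(d)=\lambda_{jk}(d+1)-\lambda_{jk}(d).
\]
Thus $\theta_j(d):=\lambda_{jk}(d)-\lambda_{jk}(1)$ does not depend on $k$, and
$\theta_j(1)=0$. Define
\[
C_{ij}(E)=B_{ij}(E)-[ij\in E]\bigl(\theta_i(d_i)-\theta_j(d_j)\bigr).
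\]
By \eqref{addleaf}, $C_{ij}(E)$ does not change when a new leaf is attached to
$j$. Since $C_{ij}=-C_{ji}$, the same is true for $i$.

Let $(a,b)\in R$. On the double star with $d_i=a$ and $d_j=b$ we have $B_{ij}=0$,
and likewise with $a$ and $b$ interchanged. Hence
\begin{equation}\label{double}
C_{ij}(\{ij\})=\theta_j(b)-\theta_i(a)=\theta_j(a)-\theta_i(b).
\end{equation}
So the numbers $\delta_i=\theta_i(b)-\theta_i(a)$ satisfy $\delta_i+\delta_j=0$
for all $i\neq j$. Considering three nodes shows that they all vanish. That is,
every $\theta_i$ is $R$-invariant. Since $R$ is covering, we may take $a=1$ in
\eqref{double}, which gives $C_{ij}(\{ij\})=\theta_j(1)-\theta_i(1)=0$. Taking an
arbitrary $a$ then gives $\theta_i(a)=\theta_j(b)=\theta_j(a)$. Thus all the
$\theta_i$ equal one $R$-invariant function $\theta$.

Finally, take any $E$ and $i\neq j$. As $R$ is cofinal, there is $(a,b)\in R$ with
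$a\geq d_i$ and $b\geq d_j$. Attach new leaves to $i$ and $j$ until their degrees
are $a$ and $b$. On the resulting graph $C_{ij}=0$, by $R$-BLC and the invariance
of $\theta$. Hence $C_{ij}(E)=0$.
\end{proof}

This gives a sharp version of the characterisation of Slikker (2005).

\begin{corollary}\label{slikker}
For every symmetric relation $R$ and every game $v$, the following are
equivalent:
\begin{enumerate}[(i)]
\item $R$ is connected and cofinal;
\item Locality and $R$-BLC together imply BLC;
\item $\pi^v$ is the unique measure that satisfies Locality, Component efficiency
for $v$ and $R$-BLC.
\end{enumerate}
\end{corollary}

\begin{proof}
Under (i), the function $\theta$ in Proposition~\ref{key} is constant, which gives
(ii). Slikker's result shows that (ii) implies (iii). If (i) fails, then a second
measure satisfying the axioms in (iii) is either $\pi^v+T^\theta$, with $\theta$
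invariant and nonconstant, or $\pi^v+Y$, with $Y$ as in Lemma~\ref{core}.
\end{proof}

\section{The Position attachment centrality under the restricted axiom}

We first describe the measures that are possible without any normalisation.

\begin{proposition}\label{structure}
Let $R$ be covering and cofinal. A measure $\sigma$ satisfies Locality, Gain-Loss
and $R$-BLC if and only if
\[
\sigma_i=c_i+\pi^v_i+T^\theta_i\qquad\text{for all } i\in U,
\]
for some constants $c_i$, some game $v$ and some $R$-invariant function $\theta$.
\end{proposition}

\begin{proof}
The three axioms are linear, and each of the three summands satisfies them.
Conversely, take $\theta$ from Proposition~\ref{key} and let
$c_i=\sigma_i(\varnothing)$. Then $\sigma'=\sigma-c-T^\theta$ satisfies Locality,
Gain-Loss and BLC, and it vanishes at isolated nodes. Let $v(S)$ be the sum of the
values of $\sigma'$ on the complete graph on $S$. Every connected graph can be
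completed by adding edges, so Gain-Loss and Locality imply that $\sigma'$
satisfies Component efficiency for $v$. Hence $\sigma'=\pi^v$.
\end{proof}

To take Weak normalisation into account, define a symmetric game $g_\theta$ and a
measure $Z^\theta$, both linear in $\theta$, by
\[
g_\theta(s)=\Theta(s-1)-(s-1)\theta(1),\qquad Z^\theta=T^\theta-\pi^{g_\theta}.
\]

\begin{proposition}\label{family}
\begin{enumerate}[(i)]
\item If $\theta$ is $R$-invariant, then $PA+Z^\theta$ satisfies Locality, Weak
normalisation, Gain-Loss and $R$-BLC. It gives $1+\theta(1)-\bt(n-1)$ to each leaf
of a star with $n\geq2$ nodes, and it equals $PA$ if and only if $\theta$ is
constant.
\item If $R$ is covering and cofinal, then every measure that satisfies these four
axioms is of this form.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Both $T^\theta$ and $\pi^{g_\theta}$ vanish at isolated nodes, and both give
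$g_\theta(n)/2$ to the hub of a star. This proves Weak normalisation, and the
other axioms follow by linearity. The total of $Z^\theta$ on a star is
$-g_\theta(n)$, so by symmetry $Z^\theta$ gives each leaf
$-g_\theta(n)/(n-1)=\theta(1)-\bt(n-1)$, while $PA$ gives it $1$. Thus
$Z^\theta=0$ forces $\bt$, and hence $\theta$, to be constant. Conversely, if
$\theta$ is constant, then $T^\theta=0$ and $g_\theta=0$.

(ii) Write $\sigma$ as in Proposition~\ref{structure}. Weak normalisation gives
$c_i=0$ and $v(N)+g_\theta(n)=2(n-1)$ for every $N$. Hence
$\pi^v=PA-\pi^{g_\theta}$.
\end{proof}

The bounds in the Normalisation axiom restrict the growth of $\Theta$. The next
lemma is proved in the Appendix.

\begin{lemma}\label{bounds}
Let $\theta:\NN\to\RR$.
\begin{enumerate}[(i)]
\item If $PA+Z^\theta$ satisfies Normalisation, then $\Theta(d)-cd$ is bounded for
some constant $c$.
\item If $|\Theta(d)|\leq1$ for all $d$, then $PA+\frac1{10}Z^\theta$ satisfies
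Normalisation.
\end{enumerate}
\end{lemma}

\subsection{A characterisation of the Position attachment centrality}

\begin{theorem}\label{main}
Consider centrality measures defined on all finite graphs over an infinite set of
potential nodes, and let $R\subseteq\NN\times\NN$ be symmetric.
\begin{enumerate}[(a)]
\item $PA$ is the unique measure that satisfies Locality, Weak normalisation,
Gain-Loss and $R$-BLC if and only if $R$ is cofinal and connected.
\item $PA$ is the unique measure that satisfies Locality, Normalisation, Gain-Loss
and $R$-BLC if and only if $R$ is cofinal and no nonzero $R$-invariant function has
bounded partial sums.
\end{enumerate}
\end{theorem}

\begin{proof}
The measure $PA$ satisfies all these axioms, whatever $R$ is. If $R$ is not
cofinal, then so does the measure $PA+Y\neq PA$ of Lemma~\ref{core}. Assume from
now on that $R$ is cofinal.

(a) If $R$ is connected, then it is covering and its invariant functions are
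constant, so uniqueness follows from Proposition~\ref{family}. Otherwise there is
a nonconstant invariant function $\theta$, and $PA+Z^\theta$ is a second solution.

(b) Suppose that a nonzero invariant function $\theta$ has bounded partial sums.
Then it is not constant, and after rescaling we have $|\Theta|\leq1$. By
Proposition~\ref{family}(i) and Lemma~\ref{bounds}(ii), $PA+Z^{\theta/10}$ is a
second solution.

Suppose now that there is no such function. Then $R$ is covering, because the
indicator function of an integer that belongs to no pair is invariant and has
bounded partial sums. By Proposition~\ref{family}(ii), any solution is
$PA+Z^\theta$ with $\theta$ invariant. By Lemma~\ref{bounds}(i), the invariant
function $\theta-c$ has bounded partial sums for some $c$. Hence $\theta=c$, and
the solution is $PA$.
\end{proof}

\begin{corollary}\label{equal}
$PA$ is the unique measure that satisfies Locality and Gain-Loss, equals the degree
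at isolated nodes and on stars, and satisfies \eqref{blc} for nodes of equal degree.
\end{corollary}

\begin{proof}
The relation of equality is covering and cofinal. By Proposition~\ref{family}, a
solution is $PA+Z^\theta$, and the condition on the leaves of stars gives
$\bt(d)=\theta(1)$ for all $d$. Hence $\theta$ is constant.
\end{proof}

\begin{corollary}
Let $R$ be connected and cofinal, and let $f$ be a symmetric game. The Position
centrality $\pi^f$ is the unique measure that satisfies Locality, Gain-Loss and
$R$-BLC, vanishes at isolated nodes, and gives $f(n)/2$ to the hub of every star
with $n$ nodes.
\end{corollary}

\begin{proof}
In Proposition~\ref{structure}, $\theta$ is constant and so $T^\theta=0$. The last
two conditions say exactly that $c=0$ and $v=f$.
\end{proof}

\begin{example}
Table~\ref{table} applies Theorem~\ref{main} to several relations.

\begin{table}[h]
\centering
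\begin{tabular}{l|c|c}
\hline
Degrees $a,b$ that are compared & Weak normalisation & Normalisation\\
\hline
$|a-b|=1$ & yes & yes\\
$\max\{a,b\}\geq2\min\{a,b\}$ & yes & yes\\
both squares or both non-squares & no & yes\\
$a\equiv b \pmod 2$ & no & no\\
$a=b$ & no & no\\
$\min\{a,b\}\leq d$, with $d$ fixed & no & no\\
\hline
\end{tabular}
\caption{Whether the axioms single out $PA$.}
\label{table}
\end{table}

The first two relations are connected and cofinal. By the Chernoff bound, in a
proportion of the graphs on $n$ given nodes that tends to $1$, all degrees lie
strictly between $n/3$ and $2n/3$. In such a graph the second relation selects no
pair of nodes.

The third relation is not connected. Its invariant functions have partial sums
$\alpha d+\gamma\lfloor\sqrt d\rfloor$, which are bounded only if
$\alpha=\gamma=0$. For the fourth and fifth relations, $\theta(d)=(-1)^d$ is
invariant and $|\Theta|\leq1$. The resulting measure $PA+\frac1{10}Z^\theta$ gives
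$(0.9,\,2,\,0.9)$ on the chain with three nodes, whereas $PA$ gives $(1,2,1)$. The
last relation is connected but not cofinal.
\end{example}

\section{Some conclusions}

We have determined all the symmetric restrictions by degree of Balanced link
contributions under which the characterisation of the Position attachment
centrality remains valid, both with and without the bounds of the Normalisation
axiom. Uniqueness can fail for two reasons. If nodes of large degree are never
compared with each other, centrality can be redistributed inside a dense core. If
the degrees split into classes that are never compared, it can be transferred
along the edges, as far as the bounds allow.

The proofs add new nodes to a given graph, so they do not apply to a fixed finite
population, where the argument of L\'opez {\it et al.} (2023) for the unrestricted
axiom still works. We leave open which relations suffice in that setting.

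\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{tree}]
New nodes are always taken in $V\setminus\{r\}$. For $F\in\F$ and $k\in V$, let
$F^k=F_k\cup(F\cap\{e_0\})$. Call $y\in\NN$ \emph{tame} if
$\beta_k(F)=\beta_k(F^k)$ for all $k\in V$ and $F\in\F$ with $d_k(F)=y$. By (F3),
$b$ is tame. If $d_k(F)$ is tame, then the definition and (F1) give:
\begin{enumerate}
\item[(T1)] $\beta_k(F)$ does not change when an edge outside $F_k\cup\{e_0\}$ is
removed;
\item[(T2)] $\beta_k(F)=0$ if $k$ is neither $r$ nor a neighbour of $r$.
\end{enumerate}

\medskip\noindent
\emph{Step 1. If $y\geq2$ is tame and $(x,y)\in R$, then $x$ is tame.}

We first prove, by downward induction on $z\in\{1,\dots,y\}$, that
\begin{equation}\label{descent}
D_m\beta_k(F)=0\quad\text{if $k,m\in V$ are distinct, } km\notin F,\
d_k(F)=x \text{ and } d_m(F)=z.
\end{equation}
For $z=y$, (F2) gives $D_m\beta_k(F)=D_k\beta_m(F)$. This vanishes by (T1) if
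$k\neq r$, and by (T2) if $k=r$.

Assume \eqref{descent} for some $z\geq2$, and let $k,m,F$ be as in
\eqref{descent}, but with $d_m(F)=z-1$. Let $S$ be the edge set of a star on new
nodes, with hub $m'$ and $z-1$ leaves, and let $F^+=(F\cup S)+mm'$. In $F^+$ both
$m$ and $m'$ have degree $z$, and neither is adjacent to $k$. By the induction
hypothesis, $D_m\beta_k$ vanishes at $F^+$ and at $F^+-e$ for $e\in S$. Likewise
$D_{m'}\beta_k$ vanishes at $F^+$ and at $F^+-e$ for $e\in F_m$. Therefore
\[
-D_m\beta_k(F\cup S)=D_{m'}D_m\beta_k(F^+)=D_mD_{m'}\beta_k(F^+)
=-D_{m'}\beta_k(F\cup S).
\]
By (F1), the left side is $-D_m\beta_k(F)$ and the right side is $0$. This proves
\eqref{descent}.

Now let $d_k(F)=x$. If $k$ is not connected to $u$, then
$\beta_k(F)=0=\beta_k(F^k)$. Otherwise let $F^0$ be the tree formed by $F_k$ and
the path from $k$ to $u$. As long as $F\neq F^0$, the forest $F$ has a leaf that
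is not a node of $F^0$. This leaf lies in $V$ and is not adjacent to $k$, so by
\eqref{descent} with $z=1$ its edge can be removed without changing $\beta_k$.
Hence $\beta_k(F)=\beta_k(F^0)$. If $k$ is $r$ or a neighbour of $r$, then
$F^0=F^k$ and we are done. Otherwise $r$ has degree $2$ in $F^0$, and each of its
two edges separates $k$ from $u$. Then (F1) and \eqref{descent} with $z=2$ give
$2\beta_k(F^0)=D_r\beta_k(F^0)=0$. In this case $\beta_k(F^k)=0$ as well, by (F1).

\medskip\noindent
\emph{Step 2. If $y\geq2$ is tame, then $y-1$ is tame.}

Since $R$ is covering, there is $x$ with $(x,y)\in R$, and $x$ is tame by Step~1.
Let $d_k(F)=y-1$. Let $S$ be the edge set of a star on new nodes, with hub $m$ and
$x-1$ leaves, and let $F^+=(F\cup S)+km$. In $F^+$ the degrees of $k$ and $m$ are
$y$ and $x$. By (T1) and (F1),
\[
D_m\beta_k(F^+)=\beta_k(F^+)-\beta_k(F).
\]
We claim that $D_k\beta_m(F^+)=2\beta_m(F^+)$. If $k\neq r$ or $e_0\notin F$, all
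the values of $\beta_m$ involved are zero, by (T2) and (F1). If $k=r$ and
$e_0\in F$, each of the edges $e_0$ and $km$ separates $m$ from $u$ and
contributes $\beta_m(F^+)$, while the other edges at $k$ contribute nothing, by
(T1). This proves the claim, and (F2) becomes
\begin{equation}\label{lift}
\beta_k(F)=\beta_k(F^+)-2\beta_m(F^+).
\end{equation}
Apply \eqref{lift} also to $F^k$, with the same $m$ and $S$. The right side is
unchanged, since $y$ and $x$ are tame. Hence $\beta_k(F)=\beta_k(F^k)$.

\medskip\noindent
\emph{Step 3. If $k\neq r$ and $d_k(F)$ is tame, then $\beta_k(F)=0$.}

By tameness and (F1), we may assume that $F$ consists of $e_0$, $rk$ and
$d_k(F)-1$ edges that join $k$ to leaves. For $k\neq r$, equation \eqref{lift},
together with (T1) and (T2), shows that attaching a new leaf to a non-isolated $k$
does not change $\beta_k$, provided that the resulting degree of $k$ is tame. By
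Step~2, all positive integers up to $\max\{d_k(F),b\}$ are tame. Hence
$\beta_k(F)=\beta_k(\{e_0,rk\})$, and this equals the value obtained after
attaching $b-1$ new leaves to $k$ in $\{e_0,rk\}$. That value is $0$, by (F3).

\medskip
To conclude, take $k=r$ and $2\leq y\leq b$ in \eqref{lift}. By Step~3,
$\beta_m(F^+)=0$, so $\beta_r(F)=\beta_r(F^+)$. Starting from $\{e_0\}$, we can thus
raise the degree of $r$ to $b$ without changing $\beta_r$. By (F3),
$\beta_r(\{e_0\})=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{bounds}]
(i) We have $PA+Z^\theta=\pi^f+T^\theta$, where
\begin{equation}\label{f}
f(n)=2(n-1)-g_\theta(n)=(n-1)\bigl(2+\theta(1)-\bt(n-1)\bigr)\qquad(n\geq2).
\end{equation}
Since $f(n)$ is the total centrality of a connected graph with $n$ nodes,
Normalisation gives $f(n)\leq n^2$. In the complete bipartite graph with parts of
sizes $a$ and $b$, symmetry gives $\phi^f_e=f(a+b)/(ab)$ for every edge. A node of
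degree $a$ therefore has centrality
\[
\frac a2\Bigl(\frac{f(a+b)}{ab}+\bt(a)-\bt(b)\Bigr).
\]
This is non-negative, and so is the expression with $a$ and $b$ interchanged.
Hence
\begin{equation}\label{bip}
|\bt(a)-\bt(b)|\leq\frac{f(a+b)}{ab}\qquad\text{for all }a,b\in\NN.
\end{equation}

We use \eqref{bip} three times. First, for $a=\lceil b/2\rceil$ its right side is
at most $(a+b)^2/(ab)\leq9/2$. Repeated halving gives $\bt(b)=O(\log b)$, so
$f(n)=O(n\log n)$ by \eqref{f}. Second, this improves the bound on
$|\bt(b)-\bt(\lceil b/2\rceil)|$ to $O(t2^{-t})$ for $2^{t-1}<b\leq2^t$. Repeated
halving visits each such interval at most once, and $\sum_t t2^{-t}$ converges. So
$\bt$ is bounded, and $f(n)\leq Kn$ for some constant $K$. Third, \eqref{bip} now
gives $|\bt(a)-\bt(b)|\leq K/a+K/b$. Thus $\bt$ has a limit $c$, and letting
$b\to\infty$ yields $|\Theta(a)-ca|\leq K$.

\medskip
(ii) Weak normalisation holds by Proposition~\ref{family}(i). By Locality it is
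enough to check the bounds on a connected graph with $n\geq2$ nodes. The selected
edges then form a spanning tree, so
\[
s_i:=n-1-PA_i=\sum_{e\in E\setminus E_i}p_e .
\]
It suffices to prove that $|Z_i^\theta|\leq3PA_i$ and $|Z_i^\theta|\leq10s_i$.

Write $g=g_\theta$. By hypothesis $|\theta(1)|\leq1$ and $|\bt(d)|\leq1/d$, and
\[
|g(a+b)-g(a)-g(b)|=|\Theta(a+b-1)-\Theta(a-1)-\Theta(b-1)-\theta(1)|\leq4 .
\]
Hence $|\phi_e^g|\leq4p_e$ and $|\pi^g_i|\leq2PA_i$. By \eqref{pe},
\[
|T_i^\theta|\leq\frac12\sum_{k:\,ik\in E}\Bigl(\frac1{d_i}+\frac1{d_k}\Bigr)\leq PA_i .
\]
This proves the first inequality.

For the second, let $Q$ be the set of nodes other than $i$ that are not leaves
attached to $i$. At least half of the edges at a node $k\in Q$ lie outside $E_i$,
so by \eqref{pe} their probabilities $p_e$ add up to at least $1/2$. Each edge has
two ends, and therefore $s_i\geq|Q|/4$. Next,
\[
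2T_i^\theta-g(n)=\bigl(\Theta(d_i)-\Theta(n-1)\bigr)
+\sum_{k\in N\setminus\{i\}}\bigl(\theta(1)-[ik\in E]\,\bt(d_k)\bigr).
\]
The first difference has absolute value at most $2$, and it vanishes if $Q$ is
empty. The terms of the sum have absolute value at most $2$, and they vanish for
$k\notin Q$. Thus $|T_i^\theta-g(n)/2|\leq2|Q|\leq8s_i$. Finally,
\[
\Bigl|\pi_i^g-\frac{g(n)}2\Bigr|
=\frac12\Bigl|\sum_{e\in E\setminus E_i}\phi^g_e\Bigr|\leq2s_i ,
\]
and so $|Z_i^\theta|\leq10s_i$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BOT} Borm, P., Owen, G., Tijs, S. (1992). On the position value for
communication situations. {\it SIAM Journal on Discrete Mathematics} 5, 305--320.

\bibitem{Gomez} G\'omez, D., Gonz\'alez-Arang\"uena, E., Manuel, C., Owen, G., del
Pozo, M., Tejada, J. (2003). Centrality and power in social networks: a game
theoretic approach. {\it Mathematical Social Sciences} 46, 27--54.

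\bibitem{HM} Hart, S., Mas-Colell, A. (1989). Potential, value, and consistency.
{\it Econometrica} 57, 589--614.

\bibitem{Huettner} Huettner, F. (2026). Balanced contributions in networks and
games with externalities. arXiv:2604.13794.

\bibitem{KS} Kucharczuk, N., Skibski, O. (2026). Group vitality indices: axioms and
algorithms. arXiv:2605.09791.

\bibitem{LMST23} L\'opez, S., Molina, E., Saboy\'a, M., Tejada, J. (2023). The
position value as a centrality measure in social networks. arXiv:2303.00695.

\bibitem{LMST24} L\'opez, S., Molina, E., Saboy\'a, M., Tejada, J. (2024). Node
centrality based on its edges importance: The Position centrality.
{\it Mathematical Social Sciences} 132, 90--104.

\bibitem{MOP} Manuel, C., Ortega, E., del Pozo, M. (2022). Marginality and the
position value. {\it TOP}, doi:10.1007/s11750-022-00647-z.

\bibitem{Meessen} Meessen, R. (1988). {\it Communication games} (in Dutch).
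Master's thesis, University of Nijmegen.

\bibitem{My77} Myerson, R. B. (1977). Graphs and cooperation in games.
{\it Mathematics of Operations Research} 2, 225--229.

\bibitem{My80} Myerson, R. B. (1980). Conference structures and fair allocation
rules. {\it International Journal of Game Theory} 9, 169--182.

\bibitem{Seidman} Seidman, S. B. (1983). Network structure and minimum degree.
{\it Social Networks} 5, 269--287.

\bibitem{Shapley} Shapley, L. S. (1953). A value for $n$-person games. In:
{\it Contributions to the Theory of Games II}, Princeton University Press,
307--317.

\bibitem{SRMY} Skibski, O., Rahwan, T., Michalak, T. P., Yokoo, M. (2019).
Attachment centrality: Measure for connectivity in networks.
{\it Artificial Intelligence} 274, 151--179.

\bibitem{Slikker} Slikker, M. (2005). A characterization of the position value.
{\it International Journal of Game Theory} 33, 505--514.

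\bibitem{YK} Yokote, K., Kongo, T. (2017). The balanced contributions property for
symmetric players. {\it Operations Research Letters} 45, 227--231.

\bibitem{YKF} Yokote, K., Kongo, T., Funaki, Y. (2018). The balanced contributions
property for equal contributors. {\it Games and Economic Behavior} 108, 113--124.

\end{thebibliography}
\end{document}
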